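# Exact macroscopic theory and critical line of L0-regularization-based compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heuristic mean-field analysis by Aonishi, Mimura, Okada and Yamamoto indicates that noiseless L0-regularization-based compressed sensing (L0-RBCS) approaches the limit "sparseness = compression rate" as its threshold tends to zero. We solve the ground-state problem of L0-RBCS rigorously for Gaussian observation matrices. At every threshold and noise level, a Parisi-type variational formula gives the least energy at each reconstruction error, and its minimizers give the error of the ground states. From this formula we obtain the noiseless critical line at small positive threshold, with three terms of its expansion. The line approaches the theoretical limit only logarithmically. Across it, the mean square error jumps from nearly zero to an explicit value that diverges as the threshold vanishes.

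## 1. Introduction

Ising machines are built to find ground states, and sparse signal reconstruction is one of the tasks proposed for them. Given an $M$-by-$N$ matrix $A$ and an observation $y$, L0-RBCS estimates the source signal by a ground state of

$$\mathcal H(z)=\tfrac12\|y-Az\|^2+\lambda\|z\|_0,\qquad \lambda=\eta^2/2, \tag{1}$$

where $\eta$ is the threshold. We write $a$ for the sparseness of the source and $\alpha$ for the compression rate.

Aonishi et al. [1] proposed to minimize (1) with a coherent Ising machine coupled to a digital processor. They derived macroscopic equations (MEs) by a heuristic signal-to-noise analysis. Their main theoretical result is that, without observation or quantum noise and in the limit $\eta\to0$, the perfect-reconstruction solution of the MEs is stable for $a<\alpha$, neutral for $a=\alpha$ and unstable for $a>\alpha$. This statement is local. It does not say which state minimizes (1) at any $\eta>0$.

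The line $a=\alpha$ also appears in the replica analysis of [2]. Wu and Verdú [3] proved that stable decoders exist up to this line, and Reeves and Gastpar [4] analysed exhaustive search by union bounds. Exact errors have been proved for convex penalties [5, 6]. For the L0 penalty there are replica predictions, including ones with broken replica symmetry [7–9], and curves computed from a lifted duality scheme [10]. A rigorous treatment is posed as an open question in [9]. An all-or-nothing transition has been proved for binary signals of sublinear sparsity [11].

Here, we prove an exact formula for the ground states of (1), valid for all $\eta>0$ and all noise levels (Theorem 1). We then use it to locate the critical line at small positive $\eta$ (Theorem 2). To our knowledge, neither result has been proved before.

The proof uses Guerra's interpolation [12], the Aizenman–Sims–Starr scheme [13], Panchenko's ultrametricity theory [14], and the addition of one constraint at a time, as in perceptron models [15]. Imposing overlap identities along an interpolation follows Mourrat [16], and the martingale formulation follows [17, 18]. These tools give matching bounds here because the cost of one observation, a functional of Crisanti–Sommers type [19], is convex in the quantile function of the overlap.

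## 2. Methods

### 2.1. Observation model

Let $y=Ax^0+n$ with $x_i^0=\xi_ix_i$. The entries of $A$ are $N(0,1/M)$, and those of $n$ are $N(0,\beta^2)$ with $\beta\ge0$. The $\xi_i$ are Bernoulli($a$), and the $x_i$ have a law $g$ with $\langle x^2\rangle<\infty$. All these variables are independent.

We take $N\to\infty$ with $M/N\to\alpha$, where $a,\alpha\in(0,1)$. "With high probability" (w.h.p.) refers to this limit. The support of $x^0$ is $T$.

### 2.2. Root-mean-square error and energy profile

The root-mean-square error of $z$ is $\mathrm{RMSE}(z)=\|z-x^0\|/\sqrt N$. The energy profile is

$$\mathcal E_N(q)=N^{-1}\min\{\mathcal H(z):\mathrm{RMSE}(z)^2=q\}.$$

### 2.3. Macroscopic functional

For $q\ge0$, put $D=\beta^2+q/\alpha$ and $R(t)=\alpha(t-\beta^2)$. An *order parameter* is a function

$$c(t)=\Big(1+\int_t^D\gamma\Big)^{-1},\qquad 0\le t\le D,$$

where $\gamma\ge0$ is bounded, nondecreasing and zero on $[0,\beta^2)$.

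A *trial variable* is a real random variable $V$ with $\mathbb EV^2=q$. It may live on any filtered space $(\mathcal F_t)_{t\le D}$ that carries an $(\mathcal F_t)$-Brownian motion $B$ and an $\mathcal F_0$-measurable copy $X$ of $x_1^0$. With $V_t=\mathbb E[V|\mathcal F_t]$, define

$$\mathcal L(c,V)=\lambda\mathbb P(V\ne-X)+\alpha\int_0^D\Big(c-\frac{c^2}2\Big)dt-\mathbb E\Big[V\int_0^Dc\,dB\Big]+\frac12\int_0^D\big(R(t)-\mathbb EV_t^2\big)\,dc(t), \tag{2}$$

$$\mathcal E(q)=\sup_c\inf_V\mathcal L(c,V). \tag{3}$$

The outer problem is a concave maximization. Indeed, $\mathcal L$ is concave in $c$, and the order parameters form a convex set because a harmonic mean of positive concave functions is concave.

### 2.4. Outline of the derivation

1. We evaluate one observation and one block of coordinates on a Ruelle cascade (Appendices A and B).
2. Interpolation bounds $\mathcal E_N$ from below (Appendix C).
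3. A cavity computation gives the matching upper bound (Appendices D and E).
4. An explicit trial variable bounds the energy of spurious states (Appendix F).
5. A first-moment bound matches this energy and locates the transition (Appendix G).

## 3. Results

### 3.1. Energy and RMSE at every threshold and noise level

**Theorem 1.** *Let $\lambda>0$ and $\beta\ge0$.*

1. *The function $\mathcal E$ is continuous on $[0,\infty)$, and $\mathcal E_N\to\mathcal E$ in probability, uniformly on compact sets.*
2. *The set $\mathcal Q$ of minimizers of $\mathcal E$ is nonempty and compact, and $N^{-1}\min\mathcal H\to\min\mathcal E$ in probability.*
3. *If $\mathcal H(z_N)\le\min\mathcal H+o(N)$, then the distance from $\mathrm{RMSE}(z_N)^2$ to $\mathcal Q$ tends to zero in probability.*

### 3.2. Critical line when $\beta=0$

Let $\mathsf H(s)=-s\ln s-(1-s)\ln(1-s)$ and $\ell=\ln(1/\lambda)$. Define

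$$a_\theta=\alpha-\frac{2\mathsf H(\alpha)}{\ell+\ln\ell+\theta},\qquad \theta_*=\ln\frac{(1-\alpha)^3\langle x^2\rangle}{2\alpha^2}. \tag{4}$$

**Theorem 2.** *Let $\beta=0$, $\langle x^4\rangle<\infty$ and $\mathbb P(|x_1|\le t)=O(t)$. For every $\varepsilon>0$ there are $C,\lambda_0>0$ with the following property. If $\lambda<\lambda_0$ and $a\in[\varepsilon,1-\varepsilon]$, then w.h.p. every ground state, with support $S$, satisfies the following.*

*(i) If $a\le a_{\theta_*-\varepsilon}$, then*
$$\mathrm{RMSE}^2\le C\lambda^{3/2}\ell^{5/2},\qquad |S\triangle T|\le C(\lambda\ell)^{1/2}N.$$

*(ii) If $a\ge a_{\theta_*+\varepsilon}$, then*
$$\mathrm{RMSE}^2=(1\pm\varepsilon)\frac{a\alpha(1-\alpha)\langle x^2\rangle}{2\mathsf H(\alpha)}\,\ell,\qquad \frac{|S|}N=\alpha\pm\varepsilon,\qquad\frac{|S\cap T|}N=a\alpha\pm\varepsilon.$$

All four source distributions of [1] satisfy these hypotheses. In case (ii), the estimated support meets $T$ as often as a random set of its size would. Solving $a=a_{\theta_*}$ for $\lambda$ gives the critical regularization parameter, including its prefactor:

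$$\lambda_c\sim\frac{(1-a)\langle x^2\rangle\mathsf H(a)}{\alpha-a}\exp\Big(-\frac{2\mathsf H(a)}{\alpha-a}\Big)\qquad(a\uparrow\alpha).$$

## 4. Discussion

### 4.1. Summary and conclusion

Letting $\eta\to0$ in Theorem 2 proves that the critical point of the global minimizer tends to $a=\alpha$. The neutral case $a=\alpha$ lies on the failing side. Equation (4) shows how slowly the limit is approached and how the source distribution first enters. Theorem 1 needs neither a small threshold nor noiseless observations.

### 4.2. Relation to the MEs

The MEs of [1] use one Gaussian local field and one response coefficient, $\alpha/(\alpha+aU)$, where $U$ is their susceptibility. The analogue in (2) is the limiting case of a constant $c$ that jumps to $1$ at $D$. Then

$$\mathcal L=\lambda\mathbb P(V\ne-X)+\alpha D(c-c^2/2)-c\,\mathbb E[VB_D].$$

This ansatz is not sufficient. Let $\beta=0$ and $Z=B_D/\sqrt D$. Choose $z_0$ with $s_0:=\mathbb P(|Z|>z_0)<\alpha<\mathbb E[Z^2;|Z|>z_0]$. Take $V=\sigma Z$ when $|Z|>z_0$, and $V=-X$ otherwise. For large $\sigma$ we have $\mathbb E[VB_D]\ge\alpha D$, so $\mathcal L\le\lambda s_0$ for every constant $c$. For $s_0<a<\alpha$, however, Theorem 2 gives $\min\mathcal E\sim\lambda a$ as $\lambda\to0$.

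### 4.3. Scope of the assumptions

The proofs assume Gaussian matrices and noise, whereas [1] specifies only their first two moments. The theorems describe the states that the machine is designed to find. They do not assert that its dynamics finds them. A near-zero-RMSE solution of the MEs that persists beyond the line (4) can describe only an excited state.

## Appendix A. Cascades and overlaps

In Appendices A–D, $q>0$ is fixed. Put $v=z-x^0$, $f(v)=\lambda\#\{i:v_i\ne-x_i^0\}$ and $\mathbb S_k=\{v\in\mathbb R^k:\|v\|^2=kq\}$. After a change of normalization that costs $o(N)$,

$$\mathcal H=\tfrac12\sum_\mu u_\mu(v)^2+f(v),\qquad u_\mu(v)=g_\mu\cdot\big(v/\sqrt{\alpha N},\,\beta\big),$$

where the $g_\mu$ are the rows of a standard Gaussian matrix $G$. The covariance of $u_\mu$ is the *overlap* $t(v,v')=\beta^2+v\cdot v'/(\alpha N)$. On $\mathbb S_N$ we have $t(v,v)=D$ and $R(t(v,v'))=v\cdot v'/N$.

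Let $p(t)=\int_0^tc^2$. Then $dc=\gamma\,dp$, $\int dc\le1$ and $p\le D$. The part of (2) that does not involve $V$ is $K(c)=\alpha\int(c-c^2/2)\,dt+\frac12\int R\,dc$. Integration by parts gives

$$K(c)=\frac\alpha2\int c\,dt+\frac12\int\gamma\,d(pR)=\frac\alpha2\Big[\int c\,dt+D-p(D)-\beta^2\int dc\Big]. \tag{A.1}$$

Fix an inverse temperature $b$. A distribution function $\zeta$ on $[\beta^2,D]$ defines an order parameter through $\gamma=b\zeta$. Put $\Phi(\zeta)=\frac12\int_0^Dc\,dt$. In Appendices A–D, angle brackets denote Gibbs averages, and $v^1,v^2,\dots$ are independent Gibbs samples. We use three known facts.

**(F1) Cascades** ([14, §2.3], [15, §§14.2–14.3]). Let $\zeta$ vanish before $t_0$ and take increasing values $\gamma_l/b\in(0,1)$ on $[t_{l-1},t_l)$, with $t_L=D$. The Ruelle cascade has random leaf weights $\pi_\omega$, and the branching time $t(\omega,\omega')$ of two sampled leaves has law $\zeta$.

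Let $F(\omega)$ be a function of a Gaussian field with independent increments along the tree. Then $b^{-1}\mathbb E\ln\sum\pi_\omega e^{bF(\omega)}=\mathbb EF_0$, where $F_L=F$ and $F_{l-1}=\gamma_l^{-1}\ln\mathbb E_le^{\gamma_lF_l}$. Here $\mathbb E_l$ integrates the $l$-th increment. Given the root increment, the variance of the logarithm is bounded in terms of $\zeta$ alone.

After reweighting by $e^{bF}$, the branching time still has law $\zeta$. Given that time, the two fields agree up to it and evolve independently afterwards. Their increments have densities $e^{\gamma_l(F_l-F_{l-1})}$ relative to the original laws.

**(F2) Perturbation** [14, §3.2]. Add $N^{3/8}\sum_{j\ge1}2^{-j}y_jH_j(v)$ to the exponent of a partition function $Z$. The $H_j$ are independent Gaussian fields with covariances $(v\cdot v'/Nq)^j$. This changes $\mathbb E\ln Z$ by $o(N)$. If $\operatorname{Var}\ln Z=O(N)$ uniformly in $y_j\in[0,3]$, then the errors in the Ghirlanda–Guerra (GG) identities tend to zero on average over independent uniform $y_j\in[1,2]$. The only property of the configurations used in that proof is that they have equal norms.

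**(F3) Ultrametricity** [14, Theorems 2.13–2.17]. In a limiting overlap array that satisfies the GG identities, the law $\zeta$ of one overlap is supported on $[\beta^2,D]$. The array is the limit in law of the cascade arrays of any step functions $\zeta'\to\zeta$.

The variance condition in (F2) holds for both systems below. Adding a row changes $\ln Z$ by at most $b\langle u^2\rangle/2$. Changing a signal entry changes it by at most $b\lambda$. The remaining Gaussian terms have variance $O(N)$. The Poisson and Gaussian Poincaré inequalities, the Efron–Stein inequality and (F1) then give the bound.

We also use the following continuity principle.

**(F4)** Suppose $W>0$ and $\mathbb E\langle W^2+\ln^2W\rangle\le C$. Then $\mathbb E\ln\langle W\rangle$ depends continuously on the law of $(W(v^l))_{l\ge1}$. Indeed, the mean over $r$ samples is within $\sqrt{C/r}$ of $\langle W\rangle$ in $L^2$, and the logarithms of both are bounded in $L^2$ by Jensen's inequality.

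For a random vector $V$ and a Brownian motion $B$ of the same dimension, put

$$\mathcal J(V)=\mathbb E\Big[V\cdot\int c\,dB+\frac12\int\|V_t\|^2dc\Big].$$

**Lemma 1.** *On a cascade the following hold.*

*(a) If $u$ has covariance $t(\omega,\omega')$, then $-b^{-1}\mathbb E\ln\sum\pi_\omega e^{-bu(\omega)^2/2}=\Phi(\zeta)$. After this reweighting, $u(\omega)^2$ has mean $p(D)$, and $u(\omega)u(\omega')$ has conditional mean $p(t)$ given the branching time $t$.*

*(b) Let $h$ have $k$ independent coordinates with covariance $p(t(\omega,\omega'))$. Let $\tilde f$ be a function on a finite set $\mathcal N\subset\mathbb R^k$. Then*
$$0\le\frac1b\mathbb E\ln\sum_\omega\sum_{v\in\mathcal N}\pi_\omega e^{b(h(\omega)\cdot v-\tilde f(v))}-\sup_V\big[\mathcal J(V)-\mathbb E\tilde f(V)\big]\le\frac{\ln|\mathcal N|}b,$$
*where $V$ ranges over $\mathcal N$-valued random vectors.*

*Proof.* (a) The recursion in (F1) solves $\partial_tF+\frac12(F''+\gamma F'^2)=0$ with $F(D,y)=-y^2/2$. Since $c'=\gamma c^2$, the solution is $F=-\frac12c(t)y^2-\frac12\int_t^Dc$. The reweighted field obeys $dY=-\gamma cY\,dt+dB$. Hence $d(cY)=c\,dB$ and $Y_D=\int c\,dB$, which gives both moments.

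(b) Replacing the sum over $v$ by its largest term costs at most $b^{-1}\ln|\mathcal N|$. The recursion then solves
$$\partial_tF+\tfrac12c^2(\Delta F+\gamma\|\nabla F\|^2)=0,\qquad F(D,h)=\max_v\,(h\cdot v-\tilde f(v)).$$
As in [17], Itô's formula gives, on any filtered space,
$$F(0,0)=\sup_{m\text{ adapted}}\mathbb E\Big[F\Big(D,\int c\,dB+\int m\,dc\Big)-\frac12\int\|m\|^2dc\Big],$$
with equality at $m=\nabla F$. Write the maximum over $v$ as a supremum over random $V$. For fixed $V$, the best control is $m_t=V_t$. ∎

## Appendix B. Reduction to one coordinate

Let $\psi(c)=\sup_V[\mathcal J(V)-\lambda\mathbb P(V\ne-X)]$ over trial variables, so that $\mathcal E(q)=\sup_c[K(c)-\psi(c)]$. Let $\psi_k(c)=k^{-1}\sup_V[\mathcal J(V)-\mathbb Ef(V)]$ over $\mathbb S_k$-valued $V$, with the signal known at time zero.

**Lemma 2.** *We have $\psi_k\le\psi$, and $\psi_k\to\psi$ uniformly in $c$.*

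*Proof.* A coordinate of $V$, chosen uniformly at time zero, is a trial variable. This gives $\psi_k\le\psi$.

Conversely, fix a trial variable $V$ and a small $\epsilon>0$. By pigeonhole there is an integer $1\le j\le1+q/\epsilon^2$ such that
$$V'=V1\{|V|\le\epsilon^{-j}\},\qquad V''=V1\{|V|>\epsilon^{-j-1}\}$$
satisfy $\mathbb E(V-V'-V'')^2\le\epsilon^2$. We have $|\mathbb EV'_tV''_t|\le\epsilon^{-j}\mathbb E|V''|\le\epsilon q$ and $\mathbb E(V_t'')^2\le q-\mathbb EV'^2$. Since $\mathbb P(V''\neq0)\le q\epsilon^4$, Hölder's inequality gives $\mathbb E[V''\int c\,dB]=O(\epsilon)$. Thus
$$\mathcal J(V)\le\mathcal J(V')+\tfrac12(q-\mathbb EV'^2)\int dc+O(\epsilon),\qquad\mathbb P(V'\ne V)\le q\epsilon^2.$$

Form $\bar V\in\mathbb R^k$ from $k'=\lfloor(1-\epsilon)k\rfloor$ independent copies of $V'$, then zeros, and a last coordinate equal to $(kq-k'\mathbb EV'^2)^{1/2}$. Then
$$\mathcal J(\bar V)-\mathbb Ef(\bar V)\ge k\big[\mathcal J(V)-\lambda\mathbb P(V\ne-X)-O(\epsilon)\big].$$

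Moreover, $\|\bar V\|^2/k\to q$ in $L^2$, at a rate depending only on $\epsilon$ and $q$. When the deviation is at most $\epsilon q$, adjust the last coordinate to reach $\mathbb S_k$. Otherwise, replace $\bar V$ by a fixed point of $\mathbb S_k$. The mean square displacement and the change in $\mathbb Ef$ are $o(k)$. Since $p\le D$ and $\int dc\le1$, so is the change in $\mathcal J$, uniformly in $c$ and $V$. ∎

To work with finite sums, take an $\epsilon\sqrt k$-net $\mathcal N_k\subset\mathbb S_k$ with $\ln|\mathcal N_k|\le C_\epsilon k$. Put
$$\tilde f(v)=\min\{f(v'):v'\in\mathbb S_k,\ \|v'-v\|\le\epsilon\sqrt k\}.$$
Passing from $(\mathbb S_k,f)$ to $(\mathcal N_k,\tilde f)$ changes $\psi_k$ by $O(\epsilon)$, uniformly in $c$. Since $\mathbb E\|G\|^2=O(N)$, it changes the expected minimum energy by $O(\epsilon N)$, whether we use one block or a product of blocks.

One row changes $-b^{-1}\mathbb E\ln Z$ by at most $D/2$. We may therefore take a Poisson($\alpha N$) number of rows, at a cost $o(N)$.

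## Appendix C. Lower bound on the energy

**Lemma 3.** *If $p$ is associated with $\zeta$, then every distribution function $\tilde\zeta$ on $[\beta^2,D]$ satisfies*
$$\Phi(\tilde\zeta)\ge\Phi(\zeta)+\frac b2\int_0^1p(\zeta^{-1}(w))\big(\tilde\zeta^{-1}(w)-\zeta^{-1}(w)\big)\,dw.$$

*Proof.* The quantity $\int_t^D\zeta=\int_0^1(D-\max\{t,\zeta^{-1}(w)\})\,dw$ is concave in the quantile function $\zeta^{-1}$. Hence $c(t)$ and $\Phi$ are convex in it. The derivative of $\Phi$ in a direction $\delta(w)$ is
$$\frac b2\iint c(t)^21\{t<\zeta^{-1}(w)\}\,\delta(w)\,dt\,dw=\frac b2\int p(\zeta^{-1}(w))\,\delta(w)\,dw.$$
The claim is the tangent inequality. ∎

By continuity in $\gamma\in L^1$, the supremum in (3) may be taken over nonzero step functions. Fix one, take $b>\max\gamma$, and use the cascade with $\zeta=\gamma/b$ on $[0,D)$. For $0\le s\le1$ let

$$L(s)=-\frac1b\mathbb E\ln\sum_\omega\sum_{v\in\mathcal N_N}\pi_\omega\exp\Big(-\frac b2\sum_{\mu\le\Pi_s}u_\mu(v)^2-b\tilde f(v)+b\sqrt{1-s}\,h(\omega)\cdot v\Big).$$

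Here $\Pi_s$ is Poisson($s\alpha N$), and $h$ is as in Lemma 1(b). We include the perturbation (F2) and average over its parameters. Poisson differentiation and Gaussian integration by parts give

$$\frac{L'(s)}N=-\frac\alpha b\mathbb E\ln\langle e^{-bu^2/2}\rangle+\frac b2\Big[p(D)q-\mathbb E\big\langle p(t(\omega^1,\omega^2))\,R(t(v^1,v^2))\big\rangle\Big], \tag{C.1}$$

where $u$ is a fresh row.

For given perturbation parameters, let $\zeta_N$ be the law of $\max\{\beta^2,t(v^1,v^2)\}$. For each $s$, the first term in (C.1) differs from $\alpha\Phi(\zeta_N)$ by $o(1)$ on average. Otherwise we could choose parameters along which the GG errors vanish but the difference does not. A convergent subsequence of overlap arrays would then contradict (F3), (F4) and Lemma 1(a).

By (F1), $t(\omega^1,\omega^2)$ has law $\zeta$. Since $p$ is nonnegative and increasing, the rearrangement inequality bounds the last expectation in (C.1) by $\int_0^1p(\zeta^{-1})R(\zeta_N^{-1})\,dw$. Lemma 3 cancels this term exactly. By (A.1),

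$$\frac{L'(s)}N\ge\alpha\Phi(\zeta)+\frac b2\Big[p(D)q-\int pR\,d\zeta\Big]-o(1)=K(c)-o(1).$$

The left side is bounded, so we may integrate over $s$. Lemmas 1(b) and 2 give $L(0)/N\ge-\psi(c)-O(\epsilon)-C_\epsilon/b-o(1)$. Also, $\mathbb E\mathcal E_N(q)\ge L(1)/N-O(\epsilon)-o(1)$. Letting $N\to\infty$, then $b\to\infty$, then $\epsilon\to0$, we obtain

$$\liminf\mathbb E\mathcal E_N(q)\ge\mathcal E(q). \tag{C.2}$$

## Appendix D. Upper bound on the energy

Fix $k$ and let $N=jk$. Other values of $N$ are handled by padding with fewer than $k$ coordinates equal to $\sqrt q$. Restrict $v$ to $(\mathcal N_k)^j\subset\mathbb S_N$, with $\tilde f$ summed over the blocks. Let $L_j=-b^{-1}\mathbb E\ln Z_j$ for this system, with Poisson($\alpha N$) rows and the perturbation (F2). After averaging over the perturbation parameters,
$$\limsup L_j/j\le\limsup(L_{j+1}-L_j).$$

**Adding a block.** In $Z_{j+1}$ we may use the perturbation of $Z_j$ at a cost $o(1)$, because their covariances differ by $O(N^{-1/4})$. For a new block $v^+$, put $\hat v=(v^+,\beta\sqrt{\alpha k})$, so that $\|\hat v\|^2=\alpha kD$. The rows of the larger system can be written as
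$$\sqrt{\frac N{N+k}}\,u_\mu(v)+\frac{g'_\mu\cdot\hat v}{\sqrt{\alpha(N+k)}}$$
with fresh standard Gaussian vectors $g'_\mu$. There are also $\Pi'\sim$ Poisson($\alpha k$) additional rows $u'_\nu$. Expanding the squares gives $Z_{j+1}/Z_j=\langle W\rangle$, where $W(v)=\sum_{v^+}e^{-b\Xi}$ and

$$\Xi=\frac{\alpha k}2\big(D-U(v,v)\big)-h(v)\cdot\hat v+\tilde f(v^+)+\frac12\sum_{\nu\le\Pi'}u'_\nu(v)^2+o(1). \tag{D.1}$$

Here $U(v,v')=(\alpha N)^{-1}\sum_\mu u_\mu(v)u_\mu(v')$ and $h(v)=-(\alpha N)^{-1/2}\sum_\mu u_\mu(v)g'_\mu$. Given the smaller system, $h$ has $k+1$ independent Gaussian coordinates with covariance $U$. The error in (D.1) tends to zero in probability at a Gibbs sample.

Outside an event of exponentially small probability, whose contribution is negligible, $\|G\|\le C\sqrt N$. Then $U$ is uniformly bounded and $W$ satisfies the hypothesis of (F4). In particular, the increments $L_{j+1}-L_j$ are uniformly bounded.

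By Markov's inequality, we can choose perturbation parameters along which the GG errors vanish and the increment is at least its average minus $o(1)$. Pass to a subsequence that realizes the upper limit and along which the overlap array converges. Let $\zeta$ be the limiting overlap law, with associated function $p$.

**Identification of $U$.** Write $t_{12}=t(v^1,v^2)$. We claim that

$$\mathbb E\big\langle(U(v^1,v^2)-p(t_{12}))^2\big\rangle\to0,\qquad\mathbb E\big\langle(U(v,v)-p(D))^2\big\rangle\to0. \tag{D.2}$$

Expand the first square over pairs of rows and apply Mecke's formula for Poisson processes. Up to $o(1)$, the result is

$$\mathbb E\,\frac{\big\langle Y(v^1)Y(v^2)\prod_{\nu=1,2}\big(u'_\nu(v^1)u'_\nu(v^2)-p(t_{12})\big)\big\rangle}{\langle Y\rangle^2},\qquad Y=e^{-b(u_1'^2+u_2'^2)/2},$$

with two fresh rows. Reweighting by a decreasing function of $u_1'^2+u_2'^2$ lowers the moments of that quantity. So the ratio is bounded in $L^2$, and in the same way the diagonal terms contribute $O(1/N)$.

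By Jensen's inequality, $1/\langle Y\rangle$ is tight. The sampling argument of (F4) therefore shows that this expression is continuous in the overlap array. By (F3), we may evaluate it on cascades $\zeta'\to\zeta$, whose functions $p$ converge uniformly. On a cascade, the two rows remain independent given the branching time, by (F1). Each factor is centred, by Lemma 1(a). This proves the first limit. The same argument with one sample proves the second.

**Evaluation.** By (D.2), (F3) and (F4), the limiting increment is a limit of cascade values of (D.1), with $U=p(t)$. In the recursion (F1), independent fields contribute additively:

- the new rows give $\alpha k\Phi$;
- the first term of (D.1) gives $\alpha k(D-p(D))/2$;
- the last coordinate of $\hat v$ gives $-\frac12\alpha k\beta^2\int dc$;
- the sum over $v^+$ gives at most $-k\psi_k(c)+O(\epsilon k)$, by Lemma 1(b).

By (A.1), the first three contributions add up to $kK(c)$. Hence
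$$\limsup\mathbb E\mathcal E_N(q)\le\sup_c[K(c)-\psi_k(c)]+O(\epsilon)+C_\epsilon/b.$$
Let $b\to\infty$, then $\epsilon\to0$, then $k\to\infty$. Lemma 2 and (C.2) give $\mathbb E\mathcal E_N(q)\to\mathcal E(q)$.

## Appendix E. Completion of the proof of Theorem 1

**Concentration.** The squared gradient of $N\mathcal E_N(q)$ with respect to $G$ is $O(N\mathcal E_N(q))$. Changing one signal entry changes $N\mathcal E_N(q)$ by at most $\lambda$. So $\operatorname{Var}\mathcal E_N(q)=O(1/N)$. At $q=0$, the law of large numbers gives $\mathcal E_N(0)\to\alpha\beta^2/2+\lambda\mathbb P(X\ne0)=\mathcal E(0)$.

**Uniformity.** We can raise $q$ by $\delta$ by enlarging one coordinate of $v$. We can lower it by $\delta$ by shrinking the $\lceil\delta N/q\rceil$ largest coordinates. Both moves have length at most $\sqrt{\delta N}$. On bounded intervals, w.h.p.,
$$|\mathcal E_N(q)-\mathcal E_N(q-\delta)|\le C\sqrt\delta+\lambda\delta/q+\lambda/N.$$
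Near zero, a vector with $\|v\|^2=qN$ cancels at most $\sqrt qN$ signal entries larger than $q^{1/4}$ in magnitude. So
$$|\mathcal E_N(q)-\mathcal E_N(0)|\le C\sqrt q+\lambda\mathbb P(0<|X|\le q^{1/4})+o(1).$$
These estimates prove part 1.

**Boundedness of the error.** Fit $y$ with the first $M-k$ columns, where $k\sim\delta N$ is even. The residual lies in a $k$-dimensional space and w.h.p. has squared norm at most $C\delta N$.

The unused columns outside $T$ have independent Gaussian projections onto that space. Their number is at least a constant times $N$, independently of $\delta$. Select the $k/2$ of them with the largest components along the residual. W.h.p. these components exceed $\Lambda_\delta/\sqrt M$, where $\Lambda_\delta\to\infty$ as $\delta\to0$. The selection does not affect the other components, so the sum of the selected projections makes an angle $O(1/\Lambda_\delta)$ with the residual. For small $\delta$ it follows that
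$$N^{-1}\min\mathcal H\le\lambda(\alpha-\delta/2)+O(\delta/\Lambda_\delta^2)+o(1)\le\lambda(\alpha-\delta/3).$$

A state with $\mathcal H\le\lambda(\alpha-\delta/4)N$ has at most $(\alpha-\delta/4)N$ nonzero entries. For a support $S$ of such a size, a net argument gives
$$\mathbb P\big(\sigma_{\min}(A_S)\le\epsilon,\ \|A\|\le C\big)\le(3C/\epsilon)^{|S|}(2\sqrt e\,\epsilon)^M.$$
This is at most $4^{-N}$ for a small constant $\epsilon$. By a union bound, w.h.p. all such states satisfy $\|z\|\le\|Az\|/\epsilon=O(\sqrt N)$. Parts 2 and 3 now follow from part 1. ∎

## Appendix F. Energy of spurious states

Assume the hypotheses of Theorem 2, and put
$$m=a(1-\alpha)\langle x^2\rangle,\qquad\rho(d)=\frac d{2e\alpha}\,e^{-2\mathsf H(\alpha-d)/d}.$$

**Lemma 4.** *As $d\downarrow0$, uniformly in $\lambda>0$ and $a\in[\varepsilon,1-\varepsilon]$,*
$$\min\mathcal E\le\lambda(\alpha-d)+(1+o(1))\,m\rho(d).$$

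*Proof.* We construct one trial variable that works for every $c$, using stochastic localization [20].

Put $s=\alpha-d$ and $\sigma^2=(1-s)a\langle x^2\rangle/d$. Dividing $V$, $X$ and $B$ by $\sigma$, and time by $\sigma^2$, divides all terms of (2) except the first by $\sigma^2$. We work in these units, so $(1-s)\mathbb EX^2=d$.

Let $Y=\chi Z-(1-\chi)X$, with independent $\chi\sim$ Bernoulli($s$) and $Z\sim N(0,1)$. Then $\mathbb EY^2=\alpha$. Let $\mathcal G_r$ be generated by $X$ and $(r'Y+W_{r'})_{r'\le r}$, where $W$ is an independent Brownian motion. Put $\mathsf m(r)=\mathbb E\operatorname{Var}(Y|\mathcal G_r)$. The filtering equation reads
$$d\,\mathbb E[Y|\mathcal G_r]=\operatorname{Var}(Y|\mathcal G_r)\,d\tilde W_r,$$
where $\tilde W$ is a $(\mathcal G_r)$-Brownian motion. Thus $\mathsf m'=-\mathbb E[\operatorname{Var}(Y|\mathcal G_r)^2]$.

The mutual information $I(r)$ between $Y$ and the observation, given $X$, satisfies $I'=\mathsf m/2$ [21]. By the chain rule, $I(r)=\frac s2\ln(1+r)+I_\chi(r)$, where $I_\chi$ is the information about $\chi$.

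**The clock.** Change time by $dt=\tau^2dr$ and $dB=\tau\,d\tilde W$, and put $w=\alpha-\mathsf m-\alpha t$. Initially $w=(1-s)d$. Use $\tau=\mathsf m/\alpha$ until the first zero $r_0$ of $w$. Afterwards, for a parameter $0<\kappa\le d^2$, use
$$\tau=\big(r-r_0+1/\tau_0\big)^{-1},\qquad\tau_0=(\mathsf m(r_0)+\kappa)/\alpha.$$
In this second stage, $d\tau/dt=-1$ and $w=\alpha\tau-\mathsf m-\kappa$.

As $(d,r)\to0$, the conditional variance tends to $\alpha$ in $L^2$, because $Y^4$ is uniformly integrable. Hence $dw/dr=-\mathsf m'-\alpha\tau^2\to\alpha^2-\alpha<0$ in both stages. It follows that $r_0=O(d)$, and that $w<0$ on $(r_0,r_*]$ for a fixed $r_*>0$.

Put $J(r)=\frac12\int_{r_0}^rw\,dr$. From $w(r_0)=0$ we get $\tau_0=1-r_0+O(d^2)$. Also, $I(r_0)=\alpha r_0/2+O(d^2)$. Therefore, uniformly in $r\ge r_0$,

$$\begin{aligned}J(r)&=\tfrac\alpha2\ln\big(1+(r-r_0)\tau_0\big)-\tfrac\kappa2(r-r_0)-I(r)+I(r_0)\\&=\tfrac d2\ln(1+r)-\tfrac\kappa2r-I_\chi(r)+O(d^2).\end{aligned} \tag{F.1}$$

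Given $X$ and $\chi$, the observation is Gaussian with variance $r$ or $r(1+r)$. So $I_\chi(r)\ge c_1>0$ for $r\ge r_*$, and $J<0$ on $(r_0,e^{c_1/d}]$.

Let $\varpi=\mathbb P(\chi=1|\mathcal G_r)$. The Hellinger affinity of the two Gaussians gives $\mathbb E\sqrt{\varpi(1-\varpi)}=O(r^{-1/4})$. Hence $I_\chi(r)=\mathsf H(s)-O(r^{-1/4})$. For $r\ge e^{c_1/d}$, equation (F.1) becomes
$$J(r)=\tfrac d2\ln r-\tfrac\kappa2r-\mathsf H(s)+O(d^2).$$
By the intermediate value theorem, we can choose $\kappa$ so that $\max_{r\ge r_*}J=0$. This $\kappa$ and a maximizer $r_1$ satisfy

$$\kappa=(1+O(d))\,d\,e^{-1-2\mathsf H(s)/d},\qquad r_1=(1+O(\sqrt d))\,d/\kappa. \tag{F.2}$$

Thus $J\le0$ on $[r_0,r_1]$, $J$ vanishes at both ends, and $w(r_1)=0$.

**The trial variable.** At time $t(r_1)$, reveal $\chi$ and set $V=\mathbb E[Y|\mathcal G_{r_1},\chi]$. Then $\mathbb P(V\ne-X)\le s$ and $q:=\mathbb EV^2=\alpha t(r_1)+\delta$, where
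$$\delta=\mathbb E\operatorname{Var}(V|\mathcal G_{r_1})=\mathbb E\Big[(1-\chi)\,\varpi\Big(\frac{X+W_{r_1}}{1+r_1}\Big)^2\Big]=O(r_1^{-9/8})$$
by the Cauchy–Schwarz inequality. Continue $B$ independently until $D=q/\alpha=t(r_1)+\delta/\alpha$. On this last interval $\mathbb EV_t^2\ge\alpha t$, so it contributes at most $\delta/2$ to (2).

The first two stages contribute
$$\int\Big[\Big(\alpha-\frac{\mathsf m}\tau\Big)c-\frac\alpha2c^2\Big]dt-\frac12\int w\,dc.$$
In the first stage this is nonpositive, since $\mathsf m/\tau=\alpha$ and $w\ge0$. In the second stage it equals
$$\int\Big(\frac{\kappa c}\tau-\frac\alpha2c^2\Big)dt-\int\frac{d(c\tau^2)}{dt}\,dJ.$$

The first integral is at most $\kappa^2r_1/(2\alpha)$. The function $c\tau^2$ is convex in $t$, being the square of an affine function divided by the positive concave function $1/c$. Integration by parts turns the last term into $\int J\,d[(c\tau^2)']\le0$.

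In the original units we therefore have, for every $c$,
$$\mathcal L(c,V)\le\lambda s+\sigma^2\Big(\frac{\kappa^2r_1}{2\alpha}+\frac\delta2\Big).$$
By (F.2), the last term is $(1+o(1))m\rho(d)$. ∎

## Appendix G. Proof of Theorem 2

We let $N\to\infty$ first and suppress errors that vanish in that limit. The symbol $o(1)$ refers to $\lambda\to0$. Write $\mathsf H=\mathsf H(\alpha)$.

**Upper bound.** For $\mu$ in a compact subset of $(0,\infty)$, put
$$\phi_\mu(d)=\alpha-d+\mu\rho(d)/\lambda,\qquad\theta(\mu)=\ln\frac{\mu(1-\alpha)^2}{2\alpha^3}.$$
Substituting $\alpha-d=a_\theta$ gives, for bounded $\theta$,
$$\phi_\mu(d)=a_0+\frac{2\mathsf H}{\ell^2}\big(\theta+e^{\theta(\mu)-1-\theta}+o(1)\big).$$
For large positive $\theta$, use $\phi_\mu\ge a_\theta$. For large negative $\theta$ with $d\le3/\ell$, use $\phi_\mu-a_0\ge(C^{-1}e^{|\theta|}-C|\theta|)/\ell^2$. Hence

$$\min_{d\le3/\ell}\phi_\mu(d)=a_{\theta(\mu)+o(1)}, \tag{G.1}$$

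and values within $O(\ell^{-2})$ of this minimum require $d\sim2\mathsf H/\ell$.

Note that $\theta(m)=\theta_*+\ln(a/\alpha)$. Theorem 1, Lemma 4 and comparison with $x^0$ give

$$\frac{\min\mathcal H}{\lambda N}\le\min\{a,\ a_{\theta(m)+o(1)}\}. \tag{G.2}$$

So the support $S$ of a ground state has $d:=(M-|S|)/N\ge(2\mathsf H-o(1))/\ell$.

**First moment.** Condition on $x^0$. For a fixed $S$, put $m_S=\|x^0_{S^c}\|^2/N$, and let $v$ be the error of least squares on $S$. Standard Gaussian regression identities give, jointly in law,

$$\|Av\|^2=\frac{Nm_S}M\chi^2_{dN},\qquad\frac{\|v_S\|^2}N=m_S\frac{\chi^2_{|S|}}{\chi^2_{dN+1}}, \tag{G.3}$$

with three independent chi-square variables.

Fix a small $\delta>0$, depending on $\varepsilon$. Partition the values of $X$ into finitely many cells of positive probability, one of which is $\{0\}$. Choose them so that replacing $x^2$ by its infimum on each cell loses at most a fraction $\delta$ of $\langle x^2\rangle$.

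Let cell $i$ contain $N_i$ sites, of which a fraction $s_i$ lies in $S$. Put
$$\Sigma(S)=\sum_i\frac{N_i}N\mathsf H(s_i)\le\mathsf H(\alpha-d).$$
The sum $\sum_Se^{-N\Sigma(S)}$ is at most polynomial in $N$, and $\mathbb P(\chi_k^2\le tk)\le(et)^{k/2}$. A union bound shows that w.h.p., for all $S$ with $d\ge\mathsf H/\ell$,

$$\frac{\|Av\|^2}{2N}\ge m_S\,\frac d{2e\alpha}\,e^{-2\Sigma(S)/d}. \tag{G.4}$$

For $d\le3/\ell$, the chi-square ratio in (G.3) has relative deviation above $\varepsilon/4$ from $(\alpha-d)/d$ with probability at most $e^{-c_\varepsilon dN}$. By independence, (G.4) holds with an extra factor $e^{c_\varepsilon}$ for all supports at which this deviation occurs.

**Two kinds of support.** By strict concavity of the entropy, there is $\delta_1>0$ such that, for small $\lambda$, the conditions $d\le3/\ell$ and $\Sigma(S)\ge\mathsf H-\delta_1$ force $|s_i-\alpha|\le\delta(1-\alpha)$ in every cell. Call such a support *uncorrelated*. It has $m_S\ge(1-3\delta)m$. By (G.4) and (G.1), its energy satisfies

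$$\mathcal H/(\lambda N)\ge a_{\theta(m)+\ln(1-3\delta)+o(1)}. \tag{G.5}$$

Any other ground-state support has $2\Sigma(S)/d\le(1-c_2)\ell$ for some $c_2>0$. The left side of (G.4) is at most $\lambda$, so $m_S\le C\ell\lambda^{c_2}$. Put $\nu=|T\setminus S|/N$. The hypothesis $\mathbb P(|x_1|\le t)=O(t)$ gives $m_S\ge\nu^3/C$. Hence, for some $c_3>0$,

$$\nu\le\lambda^{c_3},\qquad\mathcal H/(\lambda N)\ge a-\lambda^{c_3}. \tag{G.6}$$

**Case (i).** For small $\delta$, the right side of (G.5) exceeds $a$. Indeed, either $a\ge\alpha e^{-\varepsilon/4}$, so that $\theta(m)\ge\theta_*-\varepsilon/4$, or $a$ is bounded away from $\alpha$. By (G.2), every ground state therefore satisfies (G.6).

Comparison with $x^0$ gives $|S|\le|T|$ and $\|Av\|^2\le2\lambda\nu N$. So $|S\triangle T|\le2\nu N$ and $\Sigma(S)\le\mathsf H(2\nu)=o(d)$. Now (G.4) gives $\nu^3\le C\ell\lambda\nu$, that is, $\nu\le C\sqrt{\lambda\ell}$.

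For a fixed set $F$ of columns, $\mathbb P(\sigma_{\min}(A_F)\le1-\sqrt{|F|/M}-t)\le e^{-Mt^2/2}$ [22]. Since $\alpha-a\ge\mathsf H/\ell$, a union bound gives $\sigma_{\min}(A_{S\cup T})\ge1/(C\ell)$ for all $S$ with $|S\setminus T|\le C\sqrt{\lambda\ell}\,N$. Thus
$$\mathrm{RMSE}^2\le C\ell^2\lambda\nu\le C\lambda^{3/2}\ell^{5/2}.$$

**Case (ii).** Either $a\le\alpha e^{\varepsilon/4}$, so that $\theta(m)\le\theta_*+\varepsilon/4$, or $a$ exceeds $\alpha$ by a constant. In both cases (G.6) contradicts (G.2). Every ground-state support is therefore uncorrelated, which proves the claims on $|S|$ and $|S\cap T|$.

Suppose that $m_S>(1+\varepsilon/4)m$, or that the chi-square ratio deviates by more than $\varepsilon/4$. For small $\delta$, we would have $\mathcal H/(\lambda N)\ge\phi_\mu(d)$ with $\mu/m$ bounded below by a constant larger than one. This contradicts (G.1) and (G.2).

Finally, (G.2) and (G.4) force $d\sim2\mathsf H/\ell$. By (G.3),
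$$\mathrm{RMSE}^2=m_S+\frac{\|v_S\|^2}N=(1\pm\varepsilon)\frac{\alpha m\,\ell}{2\mathsf H}.\qquad∎$$
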